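\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\hbx}{\hat{\boldsymbol{x}}}
\newcommand{\hx}{\hat{x}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Ps}{P_{\mathrm{s}}^d[\bx]}
\newcommand{\Px}{\hat{P}_{\bx}}

\begin{document}
\title{A Short Proof that $D$-Semifaithful Codes Can Be Universal over
Finite-Alphabet Memoryless Sources and Bounded Distortion Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of Merhav's theorem on $d$-semifaithful codes
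that are universal in both the source and the distortion measure. The alphabets
are finite and the distortion level is fixed. The distortion measures are
additive, share a common upper bound, and have a zero in every row. For every
large block length $n$, one codebook then encodes every source vector, under
every such measure, at a rate that exceeds the empirical rate-distortion
function by at most $(J/2+2)(\ln n)/n+O(1/n)$, where $J$ is the size of the
reproduction alphabet. The saddle-point and Laplace integrations of the original
proof are replaced by an inequality that we prove in a few lines: a sum of $n$
independent $[0,1]$-valued random variables lies within $2$ of its mean with
probability at least $1/(3\sqrt{n})$. No non-degeneracy condition is needed, and
the $O(1/n)$ term is uniform in the source vector and the distortion measure.\\

\noindent
{\bf Index Terms:} lossy compression, universal coding, redundancy, random
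coding, exponential tilting, Stein's method.
\end{abstract}

\section{Introduction}

A $d$-semifaithful code is a variable-length lossy code that reproduces every
source vector within a prescribed distortion. We are concerned with codes of
this kind whose codebook is chosen before either the source or the distortion
measure is known, a setting introduced by Mahmood and Wagner \cite{MW21}. For
finite alphabets and bounded additive distortion measures with a zero in every
row, Merhav \cite[Theorem 1]{Merhav22} gave a pointwise coding theorem. It says
that one codebook serves every source vector and every distortion measure in a
fine grid, at a rate that exceeds the empirical rate-distortion function by at
most $(J/2+2+\epsilon+o(1))(\ln n)/n$. Here $n$ is the block length and $J$ is
the size of the reproduction alphabet. Our purpose is to prove this theorem by a
simpler argument.

The difficulty is to show that a random codeword meets the distortion constraint
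with probability of order at least $n^{-J/2}e^{-nR}$, where $R$ is the empirical
rate-distortion function. In \cite{Merhav22}, this probability is written as a
contour integral and evaluated by the saddle-point method, with separate lattice
and non-lattice cases. A multivariate Laplace integration over the simplex of
reproduction distributions follows. These steps tacitly assume non-degeneracy,
whereas the theorem concerns all source vectors and all measures in the grid at
once. The later papers \cite{Merhav23} and \cite{Merhav26} carry the random
coding step over to other ensembles and express the code length through the
success probability. We know of no other proof of the full theorem.

A second established way to estimate such probabilities combines exponential
tilting with a normal approximation; see Yang and Zhang \cite[Theorem 3]{YZ99},
Kostina and Verd\'u \cite[Lemma 2]{KV12}, and, recently, Tan
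\cite[Lemma 3]{Tan26}. There, the tilting parameter and the tilted variance have
to be controlled. The bound of \cite{Tan26}, for instance, is for a fixed
distortion measure and for types near a fixed source. Closest to our argument is
the work of Mahmood and Wagner \cite[eq.\ (22)]{MW22}, who obtained a bound that
is uniform in the source vector and the distortion measure by allowing some
slack in the distortion. Their slack in the total distortion is of order
$n^{3/8}$, and so is their loss in the exponent, which is too much for a
logarithmic redundancy.

We also use tilting and slack, but a slack of four times the largest
single-letter distortion turns out to suffice, and the loss is only a factor of
$3\sqrt{n}$. The argument needs no bound on the tilting parameter, no lower
bound on the variance, and no limit theorem. Its key step, Lemma \ref{window}
below, compares the covariances of a sum with two clipped copies of itself. This
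device comes from Stein's method: clipped test functions are used there to bound
the probabilities of short intervals from above \cite[Chap.\ 3]{CGS11}, and our
comparison is a form of the unimodality of the zero-bias distribution of
Goldstein and Reinert \cite{GR97}. The other ingredients are known. The random
coding distribution is the mixture of Krichevsky and Trofimov \cite{KT81},
mixture codebooks for lossy compression were studied by Kontoyiannis and Zhang
\cite{KZ02}, and the encoder and the union bound are those of \cite{Merhav22}.
Apart from textbook facts, everything that we use is proved below.

Section \ref{setting} fixes the notation. Section \ref{success} bounds the
success probability of one random codeword, and Section \ref{main} deduces the
coding theorem. Section \ref{beyond} shows that the same codebook also serves
the distortion measures outside the grid.

\section{Notation and Problem Setting}
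\label{setting}

We keep to the notation of \cite{Merhav22}. The source and reproduction
alphabets are $\calX=\{1,\ldots,K\}$ and $\hat{\calX}=\{1,\ldots,J\}$, with
$J,K\ge2$. Vectors of length $n$ are set in bold face, $\Px$ is the empirical
distribution of $\bx\in\calX^n$, and $\calI\{\cdot\}$ is the indicator of an
event. For a distribution $Q$ on $\hat{\calX}$, we write
$Q^n(\hbx)=\prod_iQ(\hx_i)$. Rates and lengths are in nats, and $0^0=1$.

Let $\calD$ be the class of matrices
$d:\calX\times\hat{\calX}\to[0,d_{\max}]$ with $\min_{\hx}d(x,\hx)=0$ for every
$x$. The last condition is a standing assumption of \cite{Merhav22}; without it,
a reproduction within the required distortion need not exist. The grid $\calD_n$
consists of the members of $\calD$ whose entries are integer multiples of
$d_{\max}/n$, so $|\calD_n|\le(n+1)^{JK}$. Distortion is additive, that is,
$d(\bx,\hbx)=\sum_id(x_i,\hx_i)$. The distortion level $D\ge0$ is fixed.
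Dividing $d$ and $D$ by $d_{\max}$, we assume from now on that $d_{\max}=1$.

The rate-distortion function $R_d(D,P)$ is the minimum of $I(X;\hat{X})$ over
all test channels with $\bE\{d(X,\hat{X})\}\le D$, where $X$ has distribution
$P$. For $d\in\calD$, it is defined for all $D\ge0$, takes values in
$[0,\ln J]$, and is convex in $D$ \cite[Lemma 10.4.1]{CT06}. Writing $D-\delta$
as a convex combination of $D$ and $0$ therefore gives
\begin{equation}
\label{convex}
R_d(D-\delta,P)\le R_d(D,P)+\frac{\delta\ln J}{D},\qquad 0<\delta\le D.
\end{equation}

\section{The Success Probability of One Random Codeword}
\label{success}

Let $\calQ$ be the simplex of distributions on $\hat{\calX}$, and let $n_j$ be
the number of occurrences of the letter $j$ in $\hbx$. Our random coding
distribution is the Dirichlet$(\frac12,\ldots,\frac12)$ mixture \cite{KT81},
\begin{equation}
\label{mixture}
W(\hbx)\dfn\frac{\Gamma(J/2)}{\pi^{J/2}}\int_{\calQ}
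\frac{Q^n(\hbx)\,\mathrm{d}Q}{\sqrt{Q(1)\cdots Q(J)}}
=\frac{\Gamma(J/2)}{\pi^{J/2}}\cdot
\frac{\prod_{j=1}^J\Gamma(n_j+1/2)}{\Gamma(n+J/2)},
\end{equation}
and the success probability for $\bx$ is
$\Ps\dfn W\{\hbx:~d(\bx,\hbx)\le nD\}$.

\begin{lemma}
\label{ball}
There is a constant $c>0$, depending only on $J$ and $D$, with the following
property. If $D=0$ or $nD\ge4$, then for every $\bx\in\calX^n$ and every
$d\in\calD$,
\begin{equation}
\label{ballbound}
\Ps\ge c\,n^{-J/2}\exp\{-nR_d(D,\Px)\}.
\end{equation}
\end{lemma}

\noindent
{\em Discussion.} The following two comments are not used in the proofs.

\noindent
1. Lemma 1 of \cite{Merhav22} aims at the exact asymptotics of the success
probability. The coding theorem needs only a lower bound, but it needs one that
is uniform in $\bx$ and $d$, as (\ref{ballbound}) is.

\noindent
2. The uniform mixture used in \cite{Merhav22} does not satisfy
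(\ref{ballbound}) in general, because it gives too little weight to the boundary
of $\calQ$. Take $K=2$, $J\ge5$, $d(x,\hx)=\calI\{x\ne\hx\}$, $0<D<1/2$, and
$\Px=(\frac12,\frac12)$. Then $R_d(D,\Px)$ equals $R\dfn\ln2-h(D)$, where $h$ is
the binary entropy function. Put $q=1-Q(1)-Q(2)$. The Chernoff bound with
parameter $\ln[(1-D)/D]$, followed by the arithmetic-geometric mean inequality,
gives
$$Q^n\{\hbx:~d(\bx,\hbx)\le nD\}\le e^{-nR}[1-(1-2D)q]^n.$$
Under the uniform prior, $q$ has density $(J-1)(J-2)q^{J-3}(1-q)$. The success
probability is therefore $O(n^{-(J-2)}e^{-nR})$, and $J-2>J/2$.

\medskip
The proof of Lemma \ref{ball} rests on the following inequality.

\begin{lemma}
\label{window}
If $Z_1,\ldots,Z_n$ are independent random variables with values in $[0,1]$,
then their sum $S$ satisfies
$$\Pr\{|S-\bE\{S\}|\le2\}\ge\frac{1}{3\sqrt{n}}.$$
\end{lemma}

\noindent
{\em Proof of Lemma \ref{window}.}
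Put $\xi_i=Z_i-\bE\{Z_i\}$, $T=\sum_i\xi_i$, $\sigma_i^2=\bE\{\xi_i^2\}$, and
$\sigma^2=\sum_i\sigma_i^2\le n/4$. We may assume that $\sigma>0$. For $r\ge1$,
let $f_r(u)=\max\{-r,\min\{u,r\}\}$. With $\bE_i$ denoting expectation over
$Z_i$ alone, define
$$g_i\dfn\bE_i\{\xi_if_r(T)\}=\bE_i\{\xi_i[f_r(T)-f_r(T-\xi_i)]\}.$$
Since $f_r$ is non-decreasing and $1$-Lipschitz, $0\le g_i\le\sigma_i^2$.
Changing $Z_i$ moves $T$ within an interval of length one. If $|T|\le r-1$, then
$f_r$ is the identity on that interval, so $g_i=\sigma_i^2$. If $|T|>r+1$, then
$f_r$ is constant on it, so $g_i=0$. Taking expectations and summing over $i$,
we obtain
\begin{equation}
\label{sandwich}
\sigma^2\Pr\{|T|\le r-1\}\le\bE\{Tf_r(T)\}\le\sigma^2\Pr\{|T|\le r+1\}.
\end{equation}
Now $uf_r(u)=|u|\min\{|u|,r\}\le r\,uf_1(u)$ for all $u$. The lower bound in
(\ref{sandwich}) at level $r$ and the upper bound at level $1$ thus give
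$$\Pr\{|T|\le r-1\}\le r\Pr\{|T|\le2\}.$$
For $r=\sqrt{n}+1\le2\sqrt{n}$, the left-hand side is at least $3/4$ by
Chebyshev's inequality. Hence
$\Pr\{|T|\le2\}\ge3/(8\sqrt{n})\ge1/(3\sqrt{n})$. \hfill$\Box$

\medskip
\noindent
{\em Proof of Lemma \ref{ball}.}
We first recall why $W$ nearly dominates every memoryless distribution
\cite{KT81}. By Stirling's formula, for each fixed $a>0$, the ratio
$\Gamma(k+a)/[k^{a-1/2}(k/e)^k]$ tends to $\sqrt{2\pi}$ as $k\to\infty$. Up to
positive constant factors, then, $\Gamma(k+1/2)$ is at least $(k/e)^k$ for all
integers $k\ge0$, and $\Gamma(n+J/2)$ is at most $n^{(J-1)/2}(n/e)^n$ for all
$n\ge1$. By (\ref{mixture}), there is a constant $c_J>0$ such that for all
$\hbx$ and all $Q\in\calQ$,
\begin{equation}
\label{KT}
W(\hbx)\ge c_Jn^{-(J-1)/2}\prod_{j=1}^J\left(\frac{n_j}{n}\right)^{n_j}
\ge c_Jn^{-(J-1)/2}Q^n(\hbx).
\end{equation}
It remains to find one good $Q$ for the given $\bx$ and $d$.

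Let $t=D-4/n$ if $D>0$, and $t=0$ if $D=0$. Let $V$ be a test channel that
attains $R\dfn R_d(t,\Px)$, and let $Q$ be its output distribution. Regard
$S=d(\bx,\hbx)$ as a function of $\hbx$, and write $\bE_V$ for expectation under
$V^n(\hbx)=\prod_iV(\hx_i|x_i)$. The support of $V^n$ is contained in that of
$Q^n$, and
$$\bE_V\{S\}\le nt,\qquad\bE_V\{\ln(V^n/Q^n)\}=nR.$$
By Jensen's inequality, for {\em every} $s\ge0$,
\begin{equation}
\label{jensen}
G(s)\dfn\sum_{\hbx}Q^n(\hbx)e^{-s(S-nt)}
\ge\bE_V\left\{\frac{Q^n}{V^n}\,e^{-s(S-nt)}\right\}\ge e^{-nR}.
\end{equation}
If $D=0$, letting $s\to\infty$ gives $Q^n\{S=0\}\ge e^{-nR}$, and the lemma
follows from (\ref{KT}).

Suppose that $D>0$, and consider the tilted distribution
$$Q_s(\hbx)\dfn\frac{Q^n(\hbx)e^{-s(S-nt)}}{G(s)}.$$
This is a product distribution, so under it $S$ is a sum of $n$ independent
$[0,1]$-valued random variables. Its mean, $m(s)$, is continuous in $s$. As
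$s\to\infty$, it tends to the minimum of $S$ on the support of $Q^n$, which is
at most $\bE_V\{S\}\le nt$. We may therefore take the smallest $s\ge0$ with
$m(s)\le nt+2$, and then either $s=0$ or $m(s)=nt+2$. In both cases, on the
event $\calE=\{|S-m(s)|\le2\}$ we have
$$S\le nt+4=nD\qquad\mbox{and}\qquad s(S-nt)\ge0.$$
The second inequality says that $Q^n\ge G(s)Q_s$ on $\calE$. By (\ref{jensen})
and Lemma \ref{window},
\begin{equation}
\label{productball}
Q^n\{S\le nD\}\ge Q^n(\calE)\ge G(s)Q_s(\calE)\ge\frac{e^{-nR}}{3\sqrt{n}}.
\end{equation}
Finally, $nR\le nR_d(D,\Px)+(4\ln J)/D$ by (\ref{convex}). Together with
(\ref{KT}) and (\ref{productball}), this proves (\ref{ballbound}) with
$c=c_JJ^{-4/D}/3$. \hfill$\Box$

\section{Main Result}
\label{main}

We use the encoder of \cite{Merhav22}. Fix an integer $A>\max\{J,K\}$ and a
codebook $\calC_n=\{\hbx_1,\ldots,\hbx_{A^n}\}$, regarded as an ordered list in
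which repetitions are allowed. Let $I_d(\bx)$ be the least index $i$ with
$d(\bx,\hbx_i)\le nD$, or $A^n$ if there is none. The encoder sends $I_d(\bx)$
with a Shannon code for the distribution proportional to $1/i$ on
$\{1,\ldots,A^n\}$. The decoder outputs the corresponding codeword and need not
know $d$. The code length is
\begin{equation}
\label{length}
L_d(\bx)=\ln I_d(\bx)+\ln\sum_{i=1}^{A^n}\frac1i
\le\ln I_d(\bx)+\ln n+\ln(1+\ln A).
\end{equation}
Rounding up to a whole number of bits would add at most $\ln2$.

\begin{theorem}
\label{thm}
Fix $J$, $K$, $A$ and $D\ge0$ as above. There are constants $C$ and $n_0$,
depending only on these parameters, such that for every $n\ge n_0$ there is a
codebook $\calC_n$ of size $A^n$ with the following properties for all
$\bx\in\calX^n$ and all $d\in\calD_n$.
\begin{enumerate}
\item[(a)] The rate satisfies
\begin{equation}
\label{rate}
\frac{L_d(\bx)}{n}\le R_d(D,\Px)+\left(\frac{J}{2}+2\right)\frac{\ln n}{n}
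+\frac{C}{n}.
\end{equation}
If $R_d(D,\Px)=0$, then moreover
\begin{equation}
\label{zerorate}
\frac{L_d(\bx)}{n}\le\frac{\ln n}{n}+\frac{C}{n}.
\end{equation}
\item[(b)] The reproduction $\hbx=\hbx_{I_d(\bx)}$ satisfies
$d(\bx,\hbx)\le nD$.
\end{enumerate}
\end{theorem}

This contains Theorem 1 of \cite{Merhav22}, in which the coefficients of
$(\ln n)/n$ in (\ref{rate}) and (\ref{zerorate}) are $J/2+2+\epsilon$ and
$2+\epsilon$, and the remainders are $o((\ln n)/n)$.

\medskip
\noindent
{\em Proof of Theorem \ref{thm}.}
There are at most $N\dfn K^n(n+1)^{JK}$ pairs $(\bx,d)$. For each pair, put
$M_d(\bx)=\lceil\ln(2N)/\Ps\rceil$. Since $\ln(2N)=O(n)$, Lemma \ref{ball} gives
a constant $C_1=C_1(J,K,D)$ such that for all large $n$ and all pairs,
\begin{equation}
\label{index}
J+M_d(\bx)\le C_1n^{J/2+1}\exp\{nR_d(D,\Px)\}\le C_1n^{J/2+1}J^n\le A^n.
\end{equation}
Let the first $J$ codewords be the constant vectors $(j,\ldots,j)$, and draw the
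others independently from $W$. For a given pair, the probability that the first
$M_d(\bx)$ random codewords all violate the distortion constraint is
$$(1-\Ps)^{M_d(\bx)}\le\exp\{-M_d(\bx)\Ps\}\le\frac{1}{2N}.$$
By the union bound, there is a codebook for which this happens for no pair. That
codebook satisfies (b), and it has $I_d(\bx)\le J+M_d(\bx)$ for every pair. Thus
(\ref{rate}) follows from (\ref{length}) and (\ref{index}).

If $R_d(D,\Px)=0$, then the level $D$ is met by some $\hat{X}$ that is
independent of $X$. Hence $\sum_x\Px(x)d(x,j)\le D$ for some letter $j$. The
constant codeword $(j,\ldots,j)$ then meets the distortion constraint, so
$I_d(\bx)\le J$, and (\ref{length}) gives (\ref{zerorate}). \hfill$\Box$

\section{Beyond the Grid of Distortion Measures}
\label{beyond}

In \cite{Merhav22}, measures outside the grid are handled by allowing a small
excess distortion. Rounding the measure upward avoids this, at the price of a
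bounded number of nats.

\begin{corollary}
With a larger constant $C$, depending on the same parameters, the codebook
constructed above satisfies (a) and (b) of Theorem \ref{thm} for all
$\bx\in\calX^n$ and all $d\in\calD$.
\end{corollary}

\noindent
{\em Proof.}
Given $d\in\calD$, define $d^+=\lceil nd\rceil/n$ entrywise. Then
$d^+\in\calD_n$ and $d\le d^+\le d+1/n$. A codeword that meets the constraint
for $d^+$ also meets it for $d$, so (b) holds and $L_d(\bx)\le L_{d^+}(\bx)$. If
$D>0$, then by (\ref{convex}),
$$R_{d^+}(D,\Px)\le R_d(D-1/n,\Px)\le R_d(D,\Px)+\frac{\ln J}{nD}.$$
If $D=0$, then $R_{d^+}(0,\Px)=R_d(0,\Px)$, because $d$ and $d^+$ have the same
zeros. This gives (\ref{rate}). The proof of (\ref{zerorate}) did not use the
grid. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{CGS11}
L.~H.~Y.~Chen, L.~Goldstein, and Q.-M.~Shao, {\em Normal Approximation by
Stein's Method}, Springer, 2011.

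\bibitem{CT06}
T.~M.~Cover and J.~A.~Thomas, {\em Elements of Information Theory}, 2nd ed.,
Wiley, 2006.

\bibitem{GR97}
L.~Goldstein and G.~Reinert, ``Stein's method and the zero bias transformation
with application to simple random sampling,'' {\em Ann.\ Appl.\ Probab.},
vol.~7, pp.~935--952, 1997.

\bibitem{KZ02}
I.~Kontoyiannis and J.~Zhang, ``Arbitrary source models and Bayesian codebooks
in rate-distortion theory,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~48,
pp.~2276--2290, 2002.

\bibitem{KV12}
V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite
blocklength regime,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~58,
pp.~3309--3338, 2012.

\bibitem{KT81}
R.~E.~Krichevsky and V.~K.~Trofimov, ``The performance of universal encoding,''
{\em IEEE Trans.\ Inform.\ Theory}, vol.~27, pp.~199--207, 1981.

\bibitem{MW21}
A.~Mahmood and A.~B.~Wagner, ``Lossy compression with universal distortion,''
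arXiv:2110.07022.

\bibitem{MW22}
A.~Mahmood and A.~B.~Wagner, ``Minimax rate-distortion,'' arXiv:2202.04481.

\bibitem{Merhav22}
N.~Merhav, ``$D$-semifaithful codes that are universal over both memoryless
sources and distortion measures,'' arXiv:2203.03305. All references are to the
arXiv text.

\bibitem{Merhav23}
N.~Merhav, ``A universal random coding ensemble for sample-wise lossy
compression,'' arXiv:2212.12208.

\bibitem{Merhav26}
N.~Merhav, ``Universal random coding for successive refinement of individual
sequences based on Lempel--Ziv complexity,'' arXiv:2608.24355.

\bibitem{Tan26}
V.~Y.~F.~Tan, ``Third-order asymptotics for fixed-length lossy compression of
discrete memoryless sources,'' arXiv:2611.13573.

\bibitem{YZ99}
E.-H.~Yang and Z.~Zhang, ``On the redundancy of lossy source coding with
abstract alphabets,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~45,
pp.~1092--1110, 1999.

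\end{thebibliography}
\end{document}
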